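# Counting Break Points That Cannot Be Located: Minimax Rates for High-Dimensional Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the number of distinct break points in a panel of $N$ functional time series can be estimated when these points need not be separated. Each series has at most one mean break, of size bounded away from zero and located away from the sample ends. Each break point is shared by at least $n_0\le N^{1/2-\zeta}$ series, for a fixed $\zeta>0$. The errors are sub-Gaussian with serial dependence of finite range, and $N$ is polynomially related to the sample length. All the rates that follow are capped at the largest admissible number of break points.

For independent series, the minimax absolute error in the count is of order $N/(n_0^2\ln^3N)$, whereas estimating the set of break points entails order $N/n_0^2$ mistakes. Under the weak cross-sectional dependence condition of Li, Li and Shang (2024), the error in the count is of order $N/(n_0^2\ln^2N)$ if $n_0$ is at least a positive power of $\ln N$, and it is $N/(\ln N)^{2+o(1)}$ if $n_0=1$. The logarithm is lost even when the errors are exactly uncorrelated and their law is known. One estimator attains the counting upper bounds in both settings without knowing the jump functions or the error law.

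*Keywords*: cross-sectional dependence, deconvolution, functional time series, latent groups, minimax lower bound, structural breaks.

## 1 Introduction

Structural breaks in a large panel need not occur at the same time. Between a common break (Bai, 2010) and unrelated breaks lies a latent group structure, in which the subjects of each group share a break point. The number of groups $K_0$ is usually selected by a penalised criterion (e.g., Bardwell et al., 2019; Okui and Wang, 2021). For $N$ functional time series of length $T$, Li, Li and Shang (2024), henceforth LLS, prove in their Theorem 3 that an information criterion selects $K_0$ consistently. They assume jumps bounded away from zero, groups of comparable size, and distances of order $T$ between the break points. The recent extension by Tang, Zhuang and Zhou (2026) keeps these three restrictions.

This paper asks how much of that result survives when the last two restrictions are removed. A few subjects may react one period later than a large group. Alternatively, the break points may be scattered over the sample, as in the first simulation design of LLS, so that $K_0$ is comparable to $N$. A jump of fixed size locates a subject's break only to within a few periods. It is then unclear whether two subjects belong to the same group, and whether the groups can be counted at all.

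Let every group have at least $n_0$ members and let $K_0\le\overline K$. Under the assumptions of Section 2, which include finite-range serial dependence and $n_0\le N^{1/2-\zeta}$, we obtain the following minimax rates up to constant factors.

| Target and loss | Cross-sectional condition | Minimax risk |
|---|---|---|
| Set of break points, symmetric difference | independence | $\overline K\wedge N/n_0^2$ |
| $K_0$, absolute error | weak dependence, with $n_0\ge(\ln N)^\beta$ for a fixed $\beta>0$ | $\overline K\wedge N/(n_0^2\ln^2N)$ |
| $K_0$, absolute error | independence | $\overline K\wedge N/(n_0^2\ln^3N)$ |

For example, take independent subjects with $n_0=1$ and $\overline K\asymp N\asymp T$. Every estimate of the set of break points makes order $N$ mistakes in the worst case. The size of that set can nevertheless be estimated with error of order $N/\ln^3N$, and no better. Weak dependence raises this error to $N/(\ln N)^{2+o(1)}$. LLS suggest, after their Theorem 4, that weak dependence may replace independence in pooled estimation of a break point. For counting, the two conditions give different rates.

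To our knowledge, no minimax rate for this counting problem has been obtained before. The closest work concerns non-smooth functionals. The number of distinct elements in a population is estimated from an error-free subsample by Raskhodnikova et al. (2009), Valiant and Valiant (2011) and Wu and Yang (2018, 2019), and Chien, Milenkovic and Nedich (2020) allow sampling artefacts. Here every subject is observed, but its label is blurred by noise of unknown law. Jin (2008) and Cai and Jin (2010) estimate the proportion of non-zero normal means by Fourier methods. Carpentier et al. (2021) show that non-negativity of Gaussian effects gives a resolution of order $(\ln N)^{-3/2}$, and our exponent 3 has the same origin.

Several of our tools are borrowed. The lower bounds use moment matching, following Lepski, Nemirovski and Spokoiny (1999), with priors taken from the dual polynomial of Špalek (2008). The estimator uses the Kaiser window (Kaiser and Schafer, 1980) and an estimated error characteristic function, as in Neumann (1997). The new ingredients are an uncorrelated error law that hides late breaks better than independent errors can, and a weighting scheme that reduces the heterogeneous functional panel to scalar deconvolution problems with no logarithmic loss.

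Section 2 sets out the model. Sections 3 and 4 give the lower and upper bounds, and Section 5 concludes. Appendix A derives the theorems from five propositions, which are proved in Appendix B. We write $\mathscr H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and operator norm $\|\cdot\|_O$. The symbol $|\cdot|$ denotes a modulus, Euclidean norm or cardinality, and $\|\cdot\|_1$ is the total variation norm of a complex measure, equal to one for a probability measure. Finally, $\imath=\sqrt{-1}$ and $\operatorname{sinc}x=(\sin x)/x$.

## 2 Model and assumptions

We observe $\mathscr H$-valued variables
$$
X_{it}=\mu_i+\delta_iI(t>\tau_i)+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{2.1}
$$
Define
$$
\mathcal C_\bullet=\{i:\delta_i\ne0\},\quad \mathcal C(t)=\{i\in\mathcal C_\bullet:\tau_i=t\},\quad \mathcal B=\{t:\mathcal C(t)\ne\emptyset\},\quad K_0=|\mathcal B|.
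$$
Fix constants $c_0,\zeta\in(0,1/2)$, $c_\delta,\sigma>0$, $\kappa\ge1$ and an integer $q\ge0$.

**Assumption 1.** *(i) For $i\in\mathcal C_\bullet$, $\|\delta_i\|\ge c_\delta$ and $\tau_i\in\mathcal T=\{t\in\mathbb Z:c_0T\le t\le(1-c_0)T\}$.*

*(ii) $K_0\le\overline K$, and $|\mathcal C(t)|\ge n_0$ for every $t\in\mathcal B$.*

**Assumption 2.** *(i) The process $\boldsymbol\epsilon_t=(\epsilon_{1t},\dots,\epsilon_{Nt})$ is strictly stationary and centred, with ${\sf E}\exp(\|\epsilon_{it}\|^2/\sigma^2)\le2$. It is $q$-dependent: $(\boldsymbol\epsilon_s:s\le t)$ and $(\boldsymbol\epsilon_s:s>t+q)$ are independent.*

*(ii) For all continuous linear operators $\mathbf B_i$ on $\mathscr H$,*
$$
{\sf E}\Big\|\sum_{i=1}^N\mathbf B_i\epsilon_{it}\Big\|^2\le\sigma^2N\max_i\|\mathbf B_i\|_O^2. \tag{2.2}
$$

**Assumption 3.** *$T^{1/\kappa}\le N\le T^\kappa$, and the integers $n_0$ and $\overline K$ satisfy $1\le n_0\le N^{1/2-\zeta}$ and $2\le\overline K\le(1-2c_0)T$.*

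Let $\mathcal P_W$ be the class of models satisfying Assumptions 1 and 2. Let $\mathcal P_I$ be the subclass in which the $N$ error processes are independent; there (2.2) follows from Assumption 2(i).

Assumption 1 allows adjacent break points, and for $n_0=1$ it places no restriction on the group sizes. Condition (2.2) is the second-moment case of condition (2.6) of LLS, stated for the errors. Their linear processes satisfy Assumption 2 for a suitable $\sigma$ when the moving-average order is finite. Finite order is needed only for our upper bounds.

Positive constants $c,C$, and the threshold implicit in "for large $N$", depend only on $c_0,\zeta,c_\delta,\sigma,\kappa,q$ and, where it appears, $\beta$.

## 3 Lower bounds for the group number

We begin with independent subjects. The infima below are over all estimators, and $\varsigma=\sigma/(4c_\delta)$.

**Theorem 1.** *Suppose that Assumption 3 holds and $N$ is large.*

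*(i) We have*
$$
\inf_{\widetilde K}\sup_{\mathcal P_I}{\sf P}\left(|\widetilde K-K_0|\ge c\Big[\overline K\wedge\frac{N}{n_0^2\ln^3N}\Big]\right)\ge\frac1{40}. \tag{3.1}
$$

*(ii) Let $g$ be an integer with $1\le g\le\zeta\varsigma^2\ln N$ and $g\overline K\le(1-2c_0)T$. Over the subclass of $\mathcal P_I$ in which distinct break points are at least $g$ apart, (3.1) holds with $N/(n_0^2\ln^3N)$ multiplied by $e^{-g/\varsigma^2}$.*

*(iii) We have*
$$
\inf_{\widetilde{\mathcal B}}\sup_{\mathcal P_I}{\sf E}|\widetilde{\mathcal B}\,\triangle\,\mathcal B|\ge c\Big[\overline K\wedge\frac N{n_0^2}\Big].
$$

*These bounds hold even if the errors are i.i.d. Gaussian and their law, the $\mu_i$ and the $\delta_i$ are known.*

By part (ii), a fixed separation does not improve the rate, and uniformly consistent selection of $K_0$ requires separation of at least logarithmic order. This is nearly sufficient. Theorem 2 of LLS locates all the $\tau_i$ with error $o_P((\ln N)^{1+\beta})$ for any $\beta>0$. So if $g\ge(\ln N)^{1+\beta}$, cutting their ordered estimates at gaps larger than $g/2$ recovers $K_0$.

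The next theorem shows that counting is harder under (2.2) alone.

**Theorem 2.** *Suppose that Assumption 3 holds, fix $\beta>0$, and put $n_\beta=n_0\vee\lceil(\ln N)^\beta\rceil$. For large $N$,*
$$
\inf_{\widetilde K}\sup_{\mathcal P_W}{\sf P}\left(|\widetilde K-K_0|\ge c\Big[\overline K\wedge\frac{N}{n_\beta^2\ln^2N}\Big]\right)\ge\frac1{40}.
$$
*The bound holds with the $\mu_i$ and $\delta_i$ known and with a single known error law. Under that law the vectors $\boldsymbol\epsilon_t$ are i.i.d., different subjects are uncorrelated and share a fixed positive definite covariance operator, and*
$$
{\sf E}\Big\|\sum_{i=1}^N\mathbf B_i\epsilon_{it}\Big\|^4\le CN^2\max_i\|\mathbf B_i\|_O^4. \tag{3.2}
$$

The examples in both theorems therefore satisfy all of Assumptions 1 and 2(ii) of LLS. Their errors have identical covariance structures, so the difference between the two rates is invisible in second moments.

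The exponents can be explained informally. Pooling the $n$ subjects that break near time $t$ measures $|\mathcal C(t)|$ with noise of variance of order $n$. Under independence, the characteristic function of this noise stays above a small negative power of $N$ up to frequency of order $\sqrt{(\ln N)/n}$. A variance bound guarantees this only up to order $1/\sqrt n$. Non-negativity of group sizes improves the resolution by a further factor $\ln N$. Hiding a group of size $n_0$ thus takes about $n_0^2\ln^3N$ neighbours in the first case and $n_0^2\ln^2N$ in the second.

## 4 Estimating the group number

We estimate the indicator $I(t\in\mathcal B)$ for each $t\in\mathcal T$ and sum over $t$. The individual estimates may be very noisy, but their noise averages out in the sum.

First we reduce each subject to a scalar series. Let $T_0=\lfloor c_0T/4\rfloor$, and let $\overline X_i^-$ and $\overline X_i^+$ be the averages of the first and last $T_0$ observations of subject $i$. Put $\widehat\delta_i=\overline X_i^+-\overline X_i^-$. Set $u_i=\widehat\delta_i/\|\widehat\delta_i\|$ if $\|\widehat\delta_i\|\ge c_\delta/2$ and $u_i=0$ otherwise, and define
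$$
Y_{it}=\big\langle X_{it}-(\overline X_i^-+\overline X_i^+)/2,\ u_i\big\rangle .
$$

Next we give weight to the subjects whose break appears to be near $t$. Let $H=\lceil\ln^2T\rceil$. For $t\in\mathcal T$, let $R_{it}$ be the largest $k\in\{1,\dots,H\}$ such that
$$
\sum_{j=1}^kY_{i,t-q-j}\ge0\quad\text{or}\quad\sum_{j=1}^kY_{i,t+1+q+j}\le0, \tag{4.1}
$$
with $R_{it}=0$ if there is no such $k$. Define
$$
W_{it}=\exp\big(-\sqrt{R_{it}}\big),\qquad S_t=\sum_{i=1}^NW_{it}(Y_{i,t+1}-Y_{it}).
$$
The gaps in (4.1) make the weights independent of the errors at times $t$ and $t+1$. The noise in $S_t$ can therefore be replicated on the break-free reference block $\{2T_0,\dots,3T_0\}$. Let
$$
Z_{t,s}=\sum_{i=1}^NW_{it}(Y_{i,s+1}-Y_{is}),\qquad\widehat\varphi_t(x)=\frac1{T_0}\sum_{s=2T_0}^{3T_0-1}e^{\imath xZ_{t,s}}.
$$

Finally we deconvolve. Put $L=(\zeta/4)\ln N$, $\ell=\lceil8/\zeta\rceil$ and $\overline h=e^L/n_0$. Choose the bandwidth
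$$
h_t=\max\big\{h\in[0,\overline h]:\ |\widehat\varphi_t(x)|\ge e^{-L}\text{ for all }|x|\le h\big\}.
$$
Let $V=(V_1,V_2,V_3)$ be the average of $\ell$ independent uniform points on the unit sphere of $\mathbb R^3$, and let ${\sf E}_V$ denote integration over $V$ only. Define
$$
\widehat I_t=1-\operatorname{Re}\,{\sf E}_V\left[\frac{\exp\{\imath(h_tS_t+L)V_1+LV_2\}}{\widehat\varphi_t(h_tV_1)}\right]. \tag{4.2}
$$
Our estimator $\widehat K$ is an integer in $[0,\overline K]$ nearest to $\sum_{t\in\mathcal T}\widehat I_t$. It uses $c_0,c_\delta,q,\zeta,n_0$ and $\overline K$, and nothing else about the model.

For comparison, let $\widehat{\mathcal B}=\{t\in\mathcal T:S_t\ge c_*n_0\}$ for a sufficiently small constant $c_*>0$. We replace this set by the empty set if it has more than $2\overline K$ elements.

**Theorem 3.** *Suppose that Assumption 3 holds. For large $N$,*
$$
\sup_{\mathcal P_W}{\sf E}|\widehat K-K_0|\le C\Big[\overline K\wedge\frac N{n_0^2\ln^2N}\Big], \tag{4.3}
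$$
$$
\sup_{\mathcal P_I}{\sf E}|\widehat K-K_0|\le C\Big[\overline K\wedge\frac N{n_0^2\ln^3N}\Big], \tag{4.4}
$$
$$
\sup_{\mathcal P_I}{\sf E}|\widehat{\mathcal B}\,\triangle\,\mathcal B|\le C\Big[\overline K\wedge\frac N{n_0^2}\Big]. \tag{4.5}
$$

Theorems 1–3 give the table in Section 1. The same estimator achieves (4.3) and (4.4), because $h_t$ adapts to the error law. In particular, $K_0/\overline K$ can be estimated consistently, uniformly over $\mathcal P_I$, if and only if $N/\overline K=o(n_0^2\ln^3N)$. For $n_0=1$ and $\overline K\ge N/\ln^2N$, taking $\beta$ arbitrarily small in Theorem 2 shows that the minimax risk over $\mathcal P_W$ is $N/(\ln N)^{2+o(1)}$.

## 5 Conclusion

Without separation of the break points, and with groups as small as Assumption 3 permits, the group number in the model of LLS cannot be selected uniformly consistently. It can still be estimated at a non-trivial rate, and that rate distinguishes independent subjects from uncorrelated ones.

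Two questions remain open. Our upper bounds do not cover linear processes of infinite order, although the lower bounds apply to that larger class. Over $\mathcal P_W$, a gap of $(\ln N)^{o(1)}$ remains when $n_0$ is smaller than every power of $\ln N$. The estimator is designed to show that the lower bounds are sharp, and we make no claim about its finite-sample performance.

## Appendix A: Proofs of the main results

The lower bounds use the following *block design*. Fix a unit vector $\psi\in\mathscr H$, an integer $n\le N$ and a centred law $F_0$ on $\mathbb R^n$. Form
$$
J=\lfloor\overline K/2\rfloor\wedge\lfloor N/n\rfloor\ge\tfrac13\big(\overline K\wedge N/n\big)
$$
disjoint blocks of $n$ subjects. Set $\mu_i=0$ for all $i$. Set $\delta_i=-c_\delta\psi$ inside the blocks and $\delta_i=0$ outside. In block $j$, the subjects in a *late set* $\mathcal S_j$ break at $b_j+1$ and the others break at $b_j=\lceil c_0T\rceil+2(j-1)$.

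The errors are $\epsilon_{it}=c_\delta y_{it}\psi+\epsilon_{it}^\perp$, built from three independent collections:

- The vectors $(y_{it}:i\in\text{block }j)$ are i.i.d. over $(j,t)$ with law $F_0$.
- The remaining $y_{it}$ are i.i.d. ${\sf N}(0,\varsigma^2)$.
- The $\epsilon_{it}^\perp$ are i.i.d. centred Gaussian elements of $\psi^\perp$, with a fixed covariance operator that is positive definite on $\psi^\perp$ and with ${\sf E}\exp(\|\epsilon^\perp_{it}\|^2/\sigma^2)\le3/2$.

Assumption 2 holds whenever $\mathbf y\sim F_0$ satisfies
$$
\operatorname{Cov}(\mathbf y)=\varsigma^2\mathbf I_n,\qquad{\sf E}\exp(c_\delta^2y_i^2/\sigma^2)\le4/3. \tag{A.1}
$$
The law $F_0={\sf N}(0,\varsigma^2\mathbf I_n)$ satisfies (A.1).

The set $\mathcal S_j$ affects the data only through
$$
1+\langle X_{i,b_j+1},\psi\rangle/c_\delta=I(i\in\mathcal S_j)+y_{i,b_j+1},\qquad i\in\text{block }j. \tag{A.2}
$$
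For given late sets, these $J$ vectors are independent of each other and of the remaining data. Let $F_m$ be the law of (A.2) when $\mathcal S_j$ is a uniformly random subset of size $m$.

Products of measures below are convolutions, unless written with $\otimes$. With $z_i$ the unit mass at the $i$-th coordinate vector, define for complex $p$
$$
\Phi(p)=\Big\{\prod_{i=1}^n(1-p+pz_i)\Big\}F_0=\sum_{k=0}^np^k\Gamma_k,\qquad\Psi(r)=\max_{|p|=r}\|\Phi(p)\|_1.
$$
Put $D=\lceil2\ln N\rceil$ and $(m)_k=m(m-1)\cdots(m-k+1)$.

**Proposition A.1.** *There are probability measures $\pi_+,\pi_-$ on the integers in $\{0\}\cup[n_0,n_0D^2]$ whose first $D$ moments agree, with $\pi_+(\{0\})=0$ and $\pi_-(\{0\})\ge1/9$.*

**Proposition A.2.** *(i) For $0\le m\le n$ and $r>0$,*
$$
F_m=\sum_{k=0}^n\frac{(m)_k}{(n)_k}\Gamma_k,\qquad0\le\frac{(m)_k}{(n)_k}\le\Big(\frac mn\Big)^k,\qquad\|\Gamma_k\|_1\le r^{-k}\Psi(r).
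$$

*(ii) Suppose that $2n_0D^2\le n\le N$, $N\geq 90$ and*
$$
\Psi(e^2n_0D^2/n)\le e^D. \tag{A.3}
$$
*For every estimator $\widetilde K$ there are late sets, compatible with Assumption 1, under which ${\sf P}(|\widetilde K-K_0|\ge J/40)\ge1/40$.*

**Proposition A.3.** *Fix $\beta>0$. There is a constant integer $\Lambda\ge2$ with the following property. For large $N$, $n_0\ge(\ln N)^\beta$ and $n=\Lambda^2n_0^2D^2$, some centred law $F_0$ satisfies (A.1), (A.3) and*
$$
{\sf E}\Big\|\sum_{i=1}^ny_if_i\Big\|^4\le Cn^2\quad\text{for all }f_i\in\mathscr H\text{ with }\|f_i\|\le1. \tag{A.4}
$$

For the upper bounds, write $\widetilde\epsilon_{it}=\langle\epsilon_{it},u_i\rangle$, $\mathbf W_t=(W_{it}:i\in\mathcal C_\bullet)$ and $S_t=\theta_t+Z_t$, where
$$
\theta_t=\sum_{i\in\mathcal C(t)}W_{it}\langle\delta_i,u_i\rangle,\qquad Z_t=\sum_{i=1}^NW_{it}(\widetilde\epsilon_{i,t+1}-\widetilde\epsilon_{it}).
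$$
We call the first and last $T_0$ observations the *training data*.

**Proposition A.4.** *Under Assumptions 1–3 and for large $N$, there is an event $\mathcal E$, determined by the training data, with ${\sf P}(\mathcal E^c)\le C/T$. On $\mathcal E$ the following hold conditionally on the training data.*

*(i) If $i\notin\mathcal C_\bullet$, then $u_i=0$. If $i\in\mathcal C_\bullet$, then $\langle\delta_i,u_i\rangle\ge c_\delta/2$ and ${\sf E}W_{i\tau_i}^{-a}\le C_a$ for every $a\ge1$.*

*(ii) Put $\rho_t=n_0/\theta_t$ for $t\in\mathcal B$ and $\rho_t=0$ otherwise, and let $v_t={\sf E}(Z_t^2\mid\mathbf W_t)$. Then ${\sf E}\rho_t^a\le C_a$ for every $a\ge1$, and*
$$
\sum_{t\in\mathcal T}{\sf E}\big[(1+\rho_t^2)(|\mathbf W_t|^2+v_t)\big]\le CN. \tag{A.5}
$$

**Proposition A.5.** *The function $G(x)={\sf E}_V\exp\{\imath(x+L)V_1+LV_2\}$ is real for $x\ge0$. It satisfies $G(0)=1$ and*
$$
|G(x)|\le1\wedge\ell^\ell(Lx)^{-a}\qquad\text{for }x>0\text{ and }0\le a\le\ell/2. \tag{A.6}
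$$

**Proof of Theorem 1.** We first prove (ii), of which (i) is the case $g=1$. Use the Gaussian block design, but with break points $b_j=\lceil c_0T\rceil+2(j-1)g$ and $b_j+g$. These lie in $\mathcal T$ because $2Jg\le(1-2c_0)T$.

The late set now affects $g$ consecutive periods. Each subject's average over these periods is sufficient, since the Gaussian residuals are independent of it and have a fixed law. The experiment is therefore (A.2) with $F_0={\sf N}(0,g^{-1}\varsigma^2\mathbf I_n)$.

Let $\mathcal L$ be the likelihood ratio of ${\sf N}(1,\varsigma^2/g)$ to ${\sf N}(0,\varsigma^2/g)$. Under the latter law it has mean one and variance $e^{g/\varsigma^2}-1$. The Cauchy–Schwarz inequality gives
$$
\Psi(r)=\max_{|p|=r}\big({\sf E}|1+p(\mathcal L-1)|\big)^n\le\exp\big(nr^2e^{g/\varsigma^2}/2\big). \tag{A.7}
$$
Hence (A.3) holds for $n=\lceil e^{4+g/\varsigma^2}n_0^2D^3\rceil$. Also $2n_0D^2\le n\le CN^{1-\zeta}\ln^3N\le N$. Proposition A.2(ii) gives the claim.

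For (iii), take $g=1$, $n=\lceil13e^{1/\varsigma^2}n_0^2\rceil$ and $r=5n_0/n$. Then $\Psi(r)\le e$ by (A.7), and Proposition A.2(i) yields
$$
\|F_{n_0}-F_0\|_1\le e\sum_{k\ge1}5^{-k}<1.
$$
Independently over $j$, let $\mathcal S_j$ be empty or a uniform subset of size $n_0$, each with probability $1/2$. Any decision on whether $b_j+1\in\mathcal B$ is wrong with probability at least $\frac12(1-\frac12\|F_{n_0}-F_0\|_1)\ge\frac14$. The Bayes risk is thus at least $J/4$. $\square$

**Proof of Theorem 2.** Raising the minimum group size shrinks the class, so we may replace $n_0$ by $n_\beta$. Use the block design with the law of Proposition A.3. Here $n=\Lambda^2n_\beta^2D^2\le N$ for large $N$, and Proposition A.2(ii) gives the lower bound. The covariance assertions follow from (A.1).

For independent centred elements $U_l$ of $\mathscr H$, expanding the fourth power gives
$$
{\sf E}\Big\|\sum_lU_l\Big\|^4\le3\Big\{\sum_l\big({\sf E}\|U_l\|^4\big)^{1/2}\Big\}^2. \tag{A.8}
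$$
Normalise so that $\max_i\|\mathbf B_i\|_O=1$. Apply (A.8) to the $J$ block sums $c_\delta\sum_iy_{it}\mathbf B_i\psi$ and the at most $2N$ remaining Gaussian terms. By (A.4), the right side is at most $C(Jn+N)^2$. This proves (3.2). $\square$

**Proof of Theorem 3.** All three losses are at most $3\overline K\le3T$. This gives the bounds in terms of $\overline K$, and shows that $\mathcal E^c$ contributes $O(1)$ to each risk. From now on we condition on training data in $\mathcal E$. Put $M=N/n_0^2$, so that $M\ge N^{2\zeta}$.

By $q$-dependence, the errors in the following four sets of periods are mutually independent: the training periods, the reference block, $\{t,t+1\}$, and the periods used in (4.1). Given $\mathbf W_t$, the variables $Z_t$ and $Z_{t,s}$ therefore have a common law, with mean zero, variance $v_t$ and characteristic function $\varphi_t$, say. Moreover, given $\mathbf W_t$, the sequence $(Z_{t,s})_s$ is $(q+1)$-dependent and $Z_t$ is independent of the reference block.

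Let $\mathcal F_t$ be generated by $\mathbf W_t$ and the reference block, and put
$$
\Delta_t=\max_{|x|\le\overline h}|\widehat\varphi_t(x)-\varphi_t(x)|,\qquad\eta_t=\widehat I_t-{\sf E}(\widehat I_t\mid\mathcal F_t).
$$
The quantities $h_t$, $\widehat\varphi_t$ and $\theta_t$ are $\mathcal F_t$-measurable, so
$$
{\sf E}(\widehat I_t\mid\mathcal F_t)=1-\operatorname{Re}\,{\sf E}_V\left[e^{\imath(h_t\theta_t+L)V_1+LV_2}\,\frac{\varphi_t(h_tV_1)}{\widehat\varphi_t(h_tV_1)}\right].
$$
Since $|V|\le1$ and $|\widehat\varphi_t(h_tV_1)|\ge e^{-L}$, this differs from $1-G(h_t\theta_t)$ by at most $e^{2L}\Delta_t$. For $t\notin\mathcal B$ we have $\theta_t=0$ and $G(0)=1$. Rounding to a nearest admissible integer at most doubles the error. Hence
$$
\tfrac12{\sf E}|\widehat K-K_0|\le{\sf E}\Big|\sum_{t\in\mathcal T}\eta_t\Big|+e^{2L}\sum_{t\in\mathcal T}{\sf E}\Delta_t+\sum_{t\in\mathcal B}{\sf E}|G(h_t\theta_t)|=:\Pi_1+\Pi_2+\Pi_3 .
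$$

*The terms $\Pi_1$ and $\Pi_2$.* As a function of $S_t$, (4.2) has Lipschitz constant at most $e^{2L}\overline h$. Thus ${\sf E}(\eta_t^2\mid\mathcal F_t)\le e^{4L}\overline h^2v_t$. Given the reference block, the $\eta_t$ are centred, and $\eta_t$ and $\eta_{t'}$ are independent when $|t-t'|>2H+3q+1$. By (A.5),
$$
\Pi_1^2\le CHe^{4L}\overline h^2N=CHe^{6L}M.
$$
Next, $\widehat\varphi_t(0)=\varphi_t(0)$, and ${\sf E}(|\widehat\varphi_t'(x)-\varphi_t'(x)|^2\mid\mathbf W_t)\le(2q+3)v_t/T_0$ for every $x$. Integrating over $|x|\le\overline h$ gives ${\sf E}(\Delta_t\mid\mathbf W_t)\le C\overline h\sqrt{v_t/T}$. The Cauchy–Schwarz inequality and (A.5) then give
$$
\sum_{t\in\mathcal T}{\sf E}\Delta_t\le C\overline h\sqrt N=Ce^L\sqrt M. \tag{A.9}
$$
As $e^{3L}=N^{3\zeta/4}$ and $\sqrt M\ge N^\zeta$, we obtain
$$
\Pi_1+\Pi_2\le CMN^{-\zeta/4}\ln N=o(M/L^3).
$$

*The term $\Pi_3$ over $\mathcal P_W$.* Let $\widehat v_t=T_0^{-1}\sum_sZ_{t,s}^2$. We have $\operatorname{Re}\widehat\varphi_t(x)\ge1-x^2\widehat v_t/2$ and $e^{-L}\le1/2$, so $h_t\ge\overline h\wedge\widehat v_t^{-1/2}$. Apply (A.6) with $a=\ell/2$ or $a=2$, according to which term attains the minimum. Since $e^{-L\ell/2}\le1/N$,
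$$
|G(h_t\theta_t)|\le C\left(\frac{\rho_t^{\ell/2}}N+\frac{\rho_t^2\,\widehat v_t}{n_0^2L^2}\right),\qquad t\in\mathcal B.
$$
Now $\rho_t$ is a function of $\mathbf W_t$, ${\sf E}(\widehat v_t\mid\mathbf W_t)=v_t$ and $K_0\le N$. Proposition A.4(ii) yields $\Pi_3\le C+CM/L^2$, which proves (4.3).

*The term $\Pi_3$ over $\mathcal P_I$.* Here $\varphi_t(x)=\prod_{i\in\mathcal C_\bullet}\phi_i(W_{it}x)$, where $\phi_i$ is the characteristic function of a centred variable with variance at most $4\sigma^2$. For $|x|\le1/(2\sigma)$,
$$
|\phi_i(x)|\ge1-2\sigma^2x^2\ge e^{-4\sigma^2x^2}.
$$
Since $W_{it}\le1$, it follows that $|\varphi_t(x)|\ge e^{-L/2}\ge2e^{-L}$ for $|x|\le c(1\wedge\sqrt L/|\mathbf W_t|)$. On the event $\Delta_t\le e^{-L}$ we therefore have
$$
h_t\ge\overline h\wedge c\wedge\frac{c\sqrt L}{|\mathbf W_t|}.
$$
Apply (A.6) with $a=\ell/2$, $3$ or $2$ in the three respective cases. Off that event, use $|G|\le1\le e^L\Delta_t$. This gives
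$$
|G(h_t\theta_t)|\le e^L\Delta_t+C\left(\frac{\rho_t^{\ell/2}}N+\frac{\rho_t^3}{n_0^3L^3}+\frac{\rho_t^2|\mathbf W_t|^2}{n_0^2L^3}\right),\qquad t\in\mathcal B.
$$
By (A.9) and Proposition A.4(ii), $\Pi_3\le CM/L^3$. This proves (4.4).

*Proof of (4.5).* Replacing a set with more than $2\overline K$ elements by the empty set cannot increase the loss, so we ignore that step. Proposition A.4(i) and Jensen's inequality give ${\sf E}W_{i\tau_i}\ge c_1>0$. Take $c_*\le c_1c_\delta/8$.

Over $\mathcal P_I$ the weights are independent across subjects. For $t\in\mathcal B$, Chebyshev's inequality gives
$$
{\sf P}(\theta_t<2c_*n_0)\le{\sf P}\Big(\sum_{i\in\mathcal C(t)}W_{it}<c_1|\mathcal C(t)|/2\Big)\le C/n_0.
$$
Apart from this event, a mistake at any $t\in\mathcal T$ requires $|Z_t|\ge c_*n_0$, which has probability at most $C{\sf E}v_t/n_0^2$. Summing over $t$, and using (A.5) and $K_0\le N/n_0$, proves (4.5). $\square$

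## Appendix B: Proofs of the technical results

**Proof of Proposition A.1.** This is the construction of Špalek (2008), rescaled by $n_0$. For $|j|\le D$ let $a_j=(-1)^j\binom{2D}{D+j}/\binom{2D}D$, so that $|a_j|\le1$. Define a signed measure $\nu$ by
$$
\int f\,d\nu=\sum_{j=-D}^Da_j\frac{f(n_0j^2)-f(2n_0)}{j^2-2}.
$$
If $f$ is a polynomial of degree at most $D$, the fraction is a polynomial in $j$ of degree at most $2D-2$. The sum is a multiple of its $2D$-th difference and so vanishes. Moreover, $\nu(\{0\})=-1/2$ and
$$
\|\nu\|_1\le2\sum_{j\in\mathbb Z}\frac1{|j^2-2|}\le2\Big\{\frac12+2\Big(1+\frac12+\sum_{j\ge3}\frac1{j(j-1)}\Big)\Big\}=9.
$$
The positive and negative parts of $\nu$ thus have the same mass, which is at most $9/2$. Normalising them gives $\pi_+$ and $\pi_-$. $\square$

**Proof of Proposition A.2.** (i) Expanding $\Phi(p)$ shows that $\Gamma_k=\sum_{|\mathcal A|=k}\{\prod_{i\in\mathcal A}(z_i-1)\}F_0$. For any set $\mathcal S$,
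$$
\prod_{i\in\mathcal S}z_i=\sum_{\mathcal A\subset\mathcal S}\prod_{i\in\mathcal A}(z_i-1).
$$
A uniform set of size $m$ contains a given set of size $k$ with probability $(m)_k/(n)_k\le(m/n)^k$. Averaging over $\mathcal S$ gives the expansion of $F_m$. The bound on $\Gamma_k$ is Cauchy's coefficient estimate.

(ii) Independently over blocks, draw $m$ from $\pi_\pm$ and then a uniform late set of size $m$. Assumption 1 always holds, because $n-m\ge n_0$ and $K_0\in[J,2J]$. Write ${\sf E}_\pm$ for the resulting joint expectations. Proposition A.1 gives ${\sf E}_+K_0-{\sf E}_-K_0\ge J/9$.

The coefficient $(m)_k/(n)_k$ is a polynomial of degree $k$ in $m$, so the terms with $k\le D$ cancel between the two priors. With $r=e^2n_0D^2/n$, part (i) and (A.3) give
$$
\Big\|\int F_m\,d(\pi_+-\pi_-)(m)\Big\|_1\le e^D\sum_{k>D}e^{-2k}\le e^{-D}.
$$
The two laws of the full data therefore differ by at most $Je^{-D}\le1/N$ in $\|\cdot\|_1$.

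Projecting $\widetilde K$ onto $[J,2J]$ cannot increase its error, so assume that $\widetilde K\in[J,2J]$. Then $|{\sf E}_+\widetilde K-{\sf E}_-\widetilde K|\le J/N$, and
$$
{\sf E}_+|\widetilde K-K_0|+{\sf E}_-|\widetilde K-K_0|\ge J/9-J/N\ge J/10.
$$
Under one of the priors the mean error is at least $J/20$. Since the error is at most $J$, it is at least $J/40$ with probability at least $1/40$. The same must hold for some fixed choice of late sets. $\square$

**Proof of Proposition A.3.** We add to each error a rare integer-valued shock, whose intensities are random and common to the block. Making a fraction $p$ of the subjects late is then almost the same as translating these intensities. We give the intensities a density under which a translation is hard to detect.

Set $d=\lceil2+2/\beta\rceil$. A constant $A\ge1$, and then $\Lambda$, will be chosen below. Constants $C_d$ depend only on $d$. Put
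$$
r=\frac{e^2n_0D^2}n=\frac{e^2}{\Lambda^2n_0},\qquad\omega=r\ln^2n.
$$
Since $D\le3n_0^{1/\beta}$, we have $n\le9\Lambda^2n_0^d$. As $N\to\infty$, uniformly over $n_0\ge(\ln N)^\beta$,
$$
\omega\to0,\qquad n\omega^{d+1}\to0,\qquad r\sqrt n=e^2D/\Lambda\to\infty. \tag{B.1}
$$

*Step 1: the shocks.* We work in the convolution algebra of finite complex measures on $\mathbb Z$, with $z$ the unit mass at 1. Let $\exp_d(x)=\sum_{l=0}^dx^l/l!$. For a complex vector $\lambda=(\lambda_1,\dots,\lambda_d)$ define
$$
P_\lambda=\exp\Big\{\sum_{k=1}^d\lambda_k(z^k-1)\Big\},\qquad Q_\lambda=\frac{\exp_d(\sum_{k=1}^d\lambda_kz^k)}{\exp_d(\sum_{k=1}^d\lambda_k)}.
$$
For non-negative $\lambda$, $P_\lambda$ is a compound Poisson law and $Q_\lambda$ is a probability law on $\{0,\dots,d^2\}$. On the polydisc $\max_k|\lambda_k|\le4\omega$, the map $\lambda\mapsto Q_\lambda$ is analytic, and the remainder of the exponential series gives $\|Q_\lambda-P_\lambda\|_1\le C_d\omega^{d+1}$.

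For $|p|=r$, the logarithmic series gives
$$
1-p+pz=\exp\Big\{\sum_{k\ge1}\alpha_k(z^k-1)\Big\},\qquad\alpha_k=\frac{(-1)^{k+1}}k\Big(\frac p{1-p}\Big)^k,
$$
where $|\alpha_k|\le(2r)^k\le2r$. With $\alpha=(\alpha_1,\dots,\alpha_d)$, it follows that
$$
(1-p+pz)P_{\lambda-\alpha}=P_\lambda\exp\Big\{\sum_{k>d}\alpha_k(z^k-1)\Big\}.
$$
For real $\lambda\in[\omega,3\omega]^d$ we have $\|P_\lambda\|_1=1$. By (B.1), for such $\lambda$,
$$
\|(1-p+pz)Q_{\lambda-\alpha}\|_1^n\le(1+C_d\omega^{d+1})^n\le2. \tag{B.2}
$$
On the whole polydisc we have the cruder bound $\|(1-p+pz)Q_\lambda\|_1\le2$.

*Step 2: the intensities.* Consider the entire function
$$
w(x)=c_w\operatorname{sinc}^6(A\sqrt n\,x)\exp\{-\cosh(x/(2r))\},
$$
where $c_w$ makes $w$ a probability density on $[-\omega,\omega]$. By (B.1), $1/(A\sqrt n)\le r$. Hence $w/c_w$ is bounded below by an absolute constant on the real interval $|x|\le1/(A\sqrt n)$, and $c_w\le C_0A\sqrt n$ for an absolute constant $C_0$.

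We use the bounds $|\operatorname{sinc}x|\le e^{|\operatorname{Im}x|}(1\wedge|\operatorname{Re}x|^{-1})$ and $\cos1>1/2$. For $|\operatorname{Im}x|\le2r$ they give
$$
|w(x)|\le C_0A\sqrt n\,e^{12A\sqrt n\,r}\,\big\{1\wedge(A\sqrt n|\operatorname{Re}x|)^{-6}\big\}\exp\Big\{-\tfrac12\cosh\frac{\operatorname{Re}x}{2r}\Big\}. \tag{B.3}
$$
For real $x$ the factor $e^{12A\sqrt n\,r}$ can be omitted, so
$$
\int_{-\omega}^\omega x^4w(x)\,dx\le\frac{3C_0}{A^4n^2}. \tag{B.4}
$$
Draw $\lambda_1,\dots,\lambda_d$ independently from the density $w(\cdot-2\omega)$ on $[\omega,3\omega]$. Given $\lambda$, let $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ have i.i.d. coordinates with law $Q_\lambda$.

*Step 3: conditions (A.1) and (A.4).* The mean $\mathfrak m(\lambda)$ of $Q_\lambda$ is $C_d$-Lipschitz on $[\omega,3\omega]^d$, and $Q_\lambda(\{0\})\ge1-C_d\omega$ there. We have
$$
\operatorname{Cov}(\boldsymbol\xi)={\sf E}\operatorname{Var}(\xi_1\mid\lambda)\,\mathbf I_n+\operatorname{Var}\{\mathfrak m(\lambda)\}\,\mathbf 1\mathbf 1^\top.
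$$
By (B.4), this matrix has operator norm at most $C_d(\omega+A^{-2})$. Fix $A$ so that this is at most $\varsigma^2$ for large $N$. Let $F_0$ be the law of
$$
\mathbf y=\boldsymbol\xi-{\sf E}\boldsymbol\xi+\boldsymbol\gamma,\qquad\boldsymbol\gamma\sim{\sf N}\big(0,\varsigma^2\mathbf I_n-\operatorname{Cov}(\boldsymbol\xi)\big),
$$
with $\boldsymbol\gamma$ independent of $(\lambda,\boldsymbol\xi)$. Then $\operatorname{Cov}(\mathbf y)=\varsigma^2\mathbf I_n$.

We have $y_i^2\le2(\xi_i-{\sf E}\xi_i)^2+2\gamma_i^2$, where $\xi_i$ is bounded by $d^2$ and tends to zero in probability. Therefore
$$
{\sf E}\exp(c_\delta^2y_i^2/\sigma^2)\le(1+o(1))(3/4)^{-1/2}\le4/3,
$$
which proves (A.1).

For (A.4), write
$$
\sum_iy_if_i=\sum_i\{\xi_i-\mathfrak m(\lambda)\}f_i+\{\mathfrak m(\lambda)-{\sf E}\mathfrak m(\lambda)\}\sum_if_i+\sum_i\gamma_if_i.
$$
The norm of each term has fourth moment $O(n^2)$. For the first term, apply (A.8) conditionally on $\lambda$. For the second, use (B.4) and $\|\sum_if_i\|\le n$. The third is Gaussian with second moment at most $\varsigma^2n$.

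*Step 4: condition (A.3).* Convolution with a probability measure does not increase $\|\cdot\|_1$. For $|p|=r$, therefore,
$$
\|\Phi(p)\|_1\le\Big\|\int_{[\omega,3\omega]^d}\{(1-p+pz)Q_\lambda\}^{\otimes n}\prod_{k=1}^dw(\lambda_k-2\omega)\,d\lambda\Big\|_1 .
$$
The integrand is analytic on the polydisc. By Cauchy's theorem, we may replace the path of each $\lambda_k$ by the polygon
$$
\omega\ \to\ \omega-\alpha_k\ \to\ 3\omega-\alpha_k\ \to\ 3\omega.
$$
This polygon stays in the disc of radius $4\omega$ and in the strip where (B.3) holds.

Put $B=3C_0e^{12A\sqrt n\,r}$. By (B.3), the integral of $|w(\cdot-2\omega)|$ over the middle segment is at most $B$. On the two short segments, $|\operatorname{Re}\lambda_k-2\omega|\ge\omega-2r$. The last factor in (B.3) is then at most $\exp\{-\frac12\cosh(\frac12\ln^2n-1)\}\le e^{-n^2}$. For large $N$, the integral over each short segment is thus at most $Be^{-n}$.

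The new contour is a union of $3^d$ products of segments. On the product of the middle segments we use (B.2), and on the others we use the crude bound $2^n$. This gives
$$
\Psi(r)\le2B^d+3^dB^d(2/e)^n\le3B^d=3(3C_0)^d\exp(12e^2dAD/\Lambda).
$$
Choose an integer $\Lambda\ge24e^2dA$. The right side is then at most $e^D$ for large $N$. $\square$

**Proof of Proposition A.4.** Let $\mathcal E$ be the event that, for every subject, both training averages of the errors have norm at most $c_\delta/8$. Split each average into $q+1$ sums of independent terms. The Marcinkiewicz–Zygmund inequality in Hilbert space bounds the $2k$-th moment of its norm by $C_kT^{-k}$. Taking $k\ge\kappa+1$ gives ${\sf P}(\mathcal E^c)\le CNT^{-k}\le C/T$. We now condition on training data in $\mathcal E$.

(i) If $i\notin\mathcal C_\bullet$, then $\|\widehat\delta_i\|\le c_\delta/4$, so $u_i=0$. If $i\in\mathcal C_\bullet$, then $\|\widehat\delta_i\|\ge3c_\delta/4$. For $t\le\tau_i$,
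$$
Y_{it}-\widetilde\epsilon_{it}=\langle\mu_i-\overline X_i^-,u_i\rangle-\|\widehat\delta_i\|/2\le-c_\delta/4.
$$
Likewise, $Y_{it}-\widetilde\epsilon_{it}\ge c_\delta/4$ for $t>\tau_i$. Subtracting gives $\langle\delta_i,u_i\rangle\ge c_\delta/2$.

In the periods used in (4.1), the $\widetilde\epsilon_{it}$ are centred, sub-Gaussian and $q$-dependent. Hölder's inequality over the residue classes modulo $q+1$ bounds the moment generating function at $x$ of a sum of $k$ consecutive terms by $\exp(Ckx^2)$. Chernoff's bound then gives
$$
{\sf P}\Big(\pm\sum_{j=1}^k\widetilde\epsilon_{i,s+j}\ge kc_\delta/4\Big)\le e^{-ck}. \tag{B.5}
$$
At $t=\tau_i$, the first sum in (4.1) lies before the break and the second lies after it. Thus ${\sf P}(R_{i\tau_i}=k)\le2e^{-ck}$ for $k\ge1$, and ${\sf E}\exp(a\sqrt{R_{i\tau_i}})\le C_a$.

(ii) For $t\in\mathcal B$, part (i) and the arithmetic–harmonic mean inequality give
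$$
\rho_t\le\frac{2|\mathcal C(t)|}{c_\delta\sum_{i\in\mathcal C(t)}W_{it}}\le\frac2{c_\delta|\mathcal C(t)|}\sum_{i\in\mathcal C(t)}W_{it}^{-1}.
$$
The moment bounds for $\rho_t$ follow from Minkowski's inequality.

Now let $i\in\mathcal C_\bullet$ and suppose that $k=H\wedge(|t-\tau_i|-q-1)\ge1$. If $t<\tau_i$, the second sum in (4.1) contains only pre-break observations. If $t>\tau_i$, the first contains only post-break observations. In either case (B.5) gives ${\sf P}(R_{it}<k)\le e^{-ck}$, so
$$
{\sf E}W_{it}^4\le e^{-ck}+e^{-4\sqrt k}\le Ce^{-4\sqrt k}.
$$
For the remaining values of $t$, of which there are at most $2q+3$, we use $W_{it}\le1$. Hence
$$
\sum_{t\in\mathcal T}({\sf E}W_{it}^4)^{1/2}\le C+CTe^{-2\sqrt H}\le C. \tag{B.6}
$$

Consider the positive semidefinite matrix
$$
\Xi=\sum_{t\in\mathcal T}{\sf E}\big[(1+\rho_t^2)\mathbf W_t\mathbf W_t^\top\big].
$$
By (B.6) and the Cauchy–Schwarz inequality, its diagonal entries are at most $C$. So $\operatorname{tr}\Xi\le CN$, which is the part of (A.5) involving $|\mathbf W_t|^2$.

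For the other part, write $\Xi_{ij}=\langle f_i,f_j\rangle$ with $f_i\in\mathscr H$ and $\|f_i\|^2\le C$. Let $\Sigma$ be the covariance matrix of $(\widetilde\epsilon_{it}:i\in\mathcal C_\bullet)$ for $t\in\mathcal T$. The weights $\mathbf W_t$ are independent of the errors at $t$ and $t+1$, so $v_t\le4\mathbf W_t^\top\Sigma\mathbf W_t$. Therefore
$$
\sum_{t\in\mathcal T}{\sf E}[(1+\rho_t^2)v_t]\le4\operatorname{tr}(\Sigma\Xi)=4\,{\sf E}\Big\|\sum_{i\in\mathcal C_\bullet}\langle\epsilon_{it},u_i\rangle f_i\Big\|^2\le CN.
$$
The last step is (2.2), with $\mathbf B_i=\langle\cdot,u_i\rangle f_i$ for $i\in\mathcal C_\bullet$ and $\mathbf B_i=0$ otherwise. $\square$

**Proof of Proposition A.5.** Let $U$ be uniform on the unit sphere of $\mathbb R^3$. Its projection on any unit vector is uniform on $[-1,1]$. Thus, for real $x_1,x_2$,
$$
{\sf E}\exp\{\imath(x_1U_1+x_2U_2)\}=\operatorname{sinc}\sqrt{x_1^2+x_2^2}.
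$$
Both sides are entire in $(x_1,x_2)$, so the identity also holds for complex arguments. Taking $x_1=(x+L)/\ell$ and $x_2=-\imath L/\ell$ gives
$$
G(x)=\operatorname{sinc}^\ell\big(\sqrt{x^2+2Lx}\,/\ell\big),
$$
which is a power of the shifted Fourier transform of the Kaiser window. Hence $G$ is real on $[0,\infty)$, $G(0)=1$, and $|G(x)|\le1\wedge\ell^\ell(Lx)^{-\ell/2}$ for $x>0$. Treating the cases $Lx\le1$ and $Lx>1$ separately gives (A.6). $\square$
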